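# Listing Cyclic Patterns in Graphs with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph kernels compare structured objects, such as molecules, by the patterns they share. The cyclic pattern kernel uses the label sequences of simple cycles. Although the simple cycles of a graph can be listed efficiently, its cyclic patterns cannot be listed in output polynomial time unless P = NP, and the known positive results restrict the graph. We ask whether this obstacle survives a slight random perturbation of the labels, and show that it does not. Take any graph on $n$ vertices with any labeling, and change each vertex label, or each edge label, independently with probability $\varepsilon$. With high probability, our randomized algorithm lists all cyclic patterns and produces the first $N$ in time $(nN)^{O(1/\varepsilon)}$, for every $N$. The proof shows that a noisy labeling yields, up to a polynomial, as many patterns as the richest binary labeling of the same graph. Without noise, we obtain that the kernel is computable in randomized polynomial time, for every fixed alphabet, on every graph class whose binary labelings have polynomially many patterns.

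**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms and Problems; H.2.8 [**Database Management**]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** graph kernels, enumeration, smoothed analysis

## 1. INTRODUCTION

Many learning tasks, most prominently in chemistry, deal with instances that are labeled graphs. A common approach maps each graph to a set of patterns and compares graphs by intersecting these sets [5]. The sets can be exponentially large, so the natural goal is to compute them in time polynomial in their size.

Horváth, Gärtner, and Wrobel [11] proposed to use the *cyclic patterns* of a graph, that is, the label sequences of its simple cycles up to rotation and reversal. They noticed a gap between cycles and patterns. The cycles can be listed with polynomial delay [14], but listing $N$ distinct patterns in time polynomial in $N$ and the graph size is NP-hard. They therefore restricted their method to graphs with few cycles.

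Their hardness proof gives all vertices and edges the same label. A pattern then records only a length, and the short list of lengths reveals whether the graph is Hamiltonian. This suggests the following question.

> *Are there graphs whose cyclic patterns remain hard to list when a small random fraction of the labels is changed?*

In this paper, we show that there are none. A single algorithm lists the cyclic patterns of every graph in incremental polynomial time, with high probability over an arbitrarily small constant rate of label noise. The graph itself is not perturbed, and its degrees, treewidth, and number of cycles are unrestricted. The other hardness result of [11], on computing the kernel value in time polynomial in the input alone, does survive noise.

Noise does not make the patterns of different cycles distinct, and the cycles may still outnumber the patterns superpolynomially. Our algorithm instead exploits an alternative that ignores the labels. For any $k$, it finds either a description of all cycles of size $2^{O(k)}$, or an explicit set of cycles that has no short description. In the first case, the patterns can be read off a small automaton. In the second, we prove that noise turns the explicit set into $2^{\Omega(\varepsilon k)}/\mathrm{poly}(n)$ distinct patterns, which pay for trying the next $k$.

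Section 2 fixes the notation and the noise model, and Section 3 reviews earlier work. Section 4 states and proves the main result. Section 5 draws consequences for arbitrary labelings, and Section 6 lists open problems.

## 2. PRELIMINARIES

This section collects the definitions and the two algorithmic tools that we use.

### 2.1 Graphs

A *labeled graph* $G=(V,E,\Sigma,\lambda)$ is a simple undirected graph with $n\ge3$ vertices, a finite ordered alphabet $\Sigma$, and a labeling $\lambda:V\cup E\to\Sigma$. All cycles are simple and are identified with their edge sets. The set of cycles is $\mathcal S(G)$, and $\triangle$ denotes symmetric difference.

**Tours and Patterns** A cycle $C$ with $\ell$ edges has $2\ell$ *tours* $v_1e_1v_2e_2\dots v_\ell e_\ell$, one for each starting vertex and direction. A tour has a *vertex sequence* $v_1\dots v_\ell$, an *edge sequence* $e_1\dots e_\ell$, and a *word* $\lambda(v_1)\lambda(e_1)\dots\lambda(e_\ell)$. The *cyclic pattern* $\pi(C)$ is the lexicographically least word of a tour of $C$. Each pattern accounts for at most $2n$ words. For $\mathcal W\subseteq\mathcal S(G)$, we write $\pi(\mathcal W)=\{\pi(C):C\in\mathcal W\}$, and we put $\mathcal C(G)=\pi(\mathcal S(G))$.

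**The Kernel** The cyclic pattern kernel [11] is
$$k_{\rm CP}(G,H)=|\mathcal C(G)\cap\mathcal C(H)|+|\mathcal T(G)\cap\mathcal T(H)|.$$
Here $\mathcal T(G)$ is the set of isomorphism types of the labeled trees formed by the bridges of $G$. It is computable in polynomial time.

### 2.2 Noisy Labels

Let $0<\varepsilon\le1/2$. A random map $\lambda:U\to\Sigma$ is *$\varepsilon$-noisy* if the values $\lambda(u)$ are independent and
$$\Pr[\lambda(u)=a]\le1-\varepsilon\qquad\text{for all }u\in U,\ a\in\Sigma .$$
A random labeling of a graph is $\varepsilon$-noisy if its restriction to $U=V$ or its restriction to $U=E$ is. The remaining labels are arbitrary. For example, an adversary may choose the graph and all its labels, after which each vertex label is changed independently with probability $\varepsilon$. Our algorithm is not told $\varepsilon$, $U$, or the distributions.

### 2.3 Algorithmic Tools

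**Parity Queries** For $g:E\to\mathbb F_2^d$ and $X\subseteq E$, let $g(X)=\sum_{e\in X}g(e)$. Bentert et al. [3, Theorem 2], extending [4], give a randomized algorithm with one-sided error that finds a simple $s$-$t$ path $P$ with a prescribed value $g(P)$, if one exists, in time $2^d\,\mathrm{poly}(n)$. Applying it to $G-st$ for each edge $st$, we can find a cycle $C$ with a prescribed value $g(C)$ within the same bound. We call this a *parity query*. Returned cycles are verified, so the only possible error is to miss a solution.

**Perfect Hashing** For every $j$, one can construct in time $2^{O(j)}\mathrm{poly}(n)$ a family of colourings $V\to\{1,\dots,j\}$ such that each set of at most $j$ vertices is coloured injectively by some member [1].

## 3. RELATED LISTING ALGORITHMS

The method of [11] lists all cycles and discards repeated patterns. Cycle listing has since been made optimal [8], but its cost remains at least the number of cycles. Label sequences of short cycles can be obtained by colour coding [1] or by the method of Giscard, Kriege, and Wilson [9], at a cost exponential in the length.

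The closest result is due to Horváth [10], who computes the kernel in time polynomial in the number of cyclic patterns on graphs of bounded treewidth. His result holds for all labelings of a restricted class of graphs, while ours holds for almost all labelings of every graph. We know of no earlier output polynomial bound for all graphs, even with uniformly random labels.

Our model is an instance of the smoothed analysis of Spielman and Teng [15]. Smoothed analyses of graph problems often insert and delete random edges, as in [2]. That would create many new cycles, and we perturb the labels only.

Several ingredients of the proof are known. Estimating Hamming distance by the parities of random buckets is used in communication complexity [12]. Choosing far-apart solutions greedily and then examining their neighbourhoods is used in the search for diverse solutions [13]. Lemma 6 is a negative-moment form of a fact that follows from Shearer's inequality [7] and the concentration of combinatorial entropies [6], and we include a direct proof. Proposition 10 is an application of colour coding.

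## 4. CYCLIC PATTERNS UNDER NOISE

We first state the result. We then bound the number of patterns from below, and finally give an algorithm whose running time matches this bound up to a polynomial.

### 4.1 The Main Result

The hardness of the kernel value [11, Proposition 1] is not removed by noise. Hence we cannot hope for a running time polynomial in $n$ alone.

PROPOSITION 1. *Fix a rational $\varepsilon\in(0,1/2]$. Label all vertices of two graphs by 0, and label each edge independently by 1 with probability $\varepsilon$ and by 0 otherwise. If a polynomial time algorithm computes $k_{\rm CP}$ with probability at least $2/3$ for every pair of underlying graphs, then* NP $\subseteq$ BPP.

PROOF. Given a graph $F$ with $t\ge3$ vertices, obtain $G$ by replacing each edge with $\lceil t/\varepsilon^2\rceil$ parallel paths of length two. Let $H$ be a cycle with $2t$ edges. It has one cyclic pattern and no tree pattern.

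If $F$ is not Hamiltonian, then $G$ has no cycle with $2t$ edges, and the kernel is 0. With probability at least $1-2t^2e^{-t}$, every bundle of parallel paths carries all four pairs of edge labels. In that event a Hamiltonian cycle of $F$ can be routed so as to spell the pattern of $H$, and the kernel is 1. □

Nor does noise simply make the output so large that the earlier methods become efficient.

EXAMPLE 2. *Let $t=\lceil\log_2q\rceil$, and replace one edge of $K_{t,q}$ by a path with $q$ edges. The resulting graph has $n=\Theta(q)$ vertices, treewidth at least $t$, cycles of length $\Omega(n)$, and at least $\binom qt=n^{\Omega(\log n)}$ cycles. Every cycle has a word consisting of at most $4t$ letters, possibly preceded by the labels of the long path. Thus every binary labeling has only $O(n^4)$ cyclic patterns.*

Our main result contrasts with the hardness of listing [11, Proposition 3].

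THEOREM 3. *There are an absolute constant $c$ and a randomized algorithm that prints distinct elements of $\mathcal C(G)$ and then halts, with the following properties.*

(i) *For every labeled graph $G$, it prints all of $\mathcal C(G)$ with probability at least $1-2^{-n}$ over its coins.*

(ii) *Let $(V,E)$ be any graph, let $\lambda$ be $\varepsilon$-noisy, and let $0<\delta<1$. For any fixed outcome of the coins, the following holds with probability at least $1-\delta$ over $\lambda$. For every $N\ge1$, the algorithm has printed $N$ patterns or halted within $(nN/\delta)^{c/\varepsilon}$ steps.*

In particular, for fixed $\varepsilon$, the kernel of two noisy graphs can be computed with high probability in time polynomial in their sizes and their numbers of patterns.

### 4.2 Counting the Patterns

The lower bound on the number of patterns uses no graph theory. Let $\mathcal F$ be a nonempty family of repetition-free sequences over a finite set $U$. For $\lambda:U\to\Sigma$, let $\lambda(\mathcal F)$ be the set of strings obtained by applying $\lambda$ entrywise.

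A *template* is a sequence over $U\cup\{*\}$, where $*$ is a wildcard. A sequence *matches* a template if it has the same length and agrees with it outside the wildcards. Let $\kappa(\mathcal F)$ be the least integer $k\ge0$ for which there are at most $2^k$ templates, each with at most $k$ wildcards, such that every member of $\mathcal F$ matches one of them.

Clearly $|\lambda(\mathcal F)|\le(2|\Sigma|)^{\kappa(\mathcal F)}$ for every $\lambda$. The next theorem is a converse: a small set of templates is the only reason why a noisy labeling can give few strings.

THEOREM 4. *Let $r\ge0$ be an integer with $\kappa(\mathcal F)>14r$. If $\lambda:U\to\Sigma$ is $\varepsilon$-noisy, then*
$$\mathbb E\big[\,1/|\lambda(\mathcal F)|\,\big]\le 2^{1-\varepsilon r/2}.$$

We need two lemmas. For sequences $x,z$ of equal length, let $D(x,z)=\{i:x_i\ne z_i\}$, and call $|D(x,z)|$ their *distance*. Sequences of different lengths have infinite distance.

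LEMMA 5. *Let $x,z$ be repetition-free sequences at finite distance $d$.*

(a) *If $\lambda$ is $\varepsilon$-noisy, then $\Pr[\lambda(x)=\lambda(z)]\le(1-\varepsilon)^{d/2}$.*

(b) *With probability at least $2^{-d}$, a uniformly random 3-colouring of $U$ gives $x_i$ and $z_i$ different colours for all $i\in D(x,z)$.*

PROOF. Consider the graph formed by the pairs $\{x_i,z_i\}$ with $i\in D(x,z)$. It has at least $d$ vertices and at most $d$ edges, and all its degrees are 1 or 2.

(a) Choose a root in each component. At least $d/2$ vertices are not roots. If $\lambda(x)=\lambda(z)$, each of them has the label of its root. Conditioning on the labels of the roots gives the bound.

(b) Colour the vertices one by one. A vertex with $j\le2$ previously coloured neighbours avoids their colours with probability at least $1-j/3\ge2^{-j}$. The values of $j$ sum to at most $d$. □

LEMMA 6. *Let $\mathcal D$ be a family of $M\ge1$ subsets of a finite set $I$. Let $B\subseteq I$ contain each element independently with probability at least $p$, and let $t=|\{D\cap B:D\in\mathcal D\}|$ be the number of traces on $B$. Then $\mathbb E[1/t]\le M^{-p/2}$.*

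PROOF. Enlarging $B$ cannot decrease $t$, so we may assume that all probabilities equal $p$. We use induction on $|I|$. The case $M=1$ is trivial.

Otherwise, choose $i$ lying in some but not all members. Split $\mathcal D$ according to membership of $i$, and delete $i$. This gives two families on $I\setminus\{i\}$, of sizes $\alpha M\ge\beta M>0$ with $\alpha+\beta=1$. Let $t_0$ and $t_1$ be their respective numbers of traces. These are independent of the event $i\in B$.

If $i\notin B$, then $t\ge t_0$. If $i\in B$, then $t=t_0+t_1$, and $1/t\le\alpha^2/t_0+\beta^2/t_1$ by the Cauchy–Schwarz inequality. Put $q=p/2$. By induction and $\beta^{1-q}\le\alpha^{1-q}$,
$$M^q\,\mathbb E[1/t]\le p(\alpha^{2-q}+\beta^{2-q})+(1-p)\alpha^{-q}\le p\alpha^{1-q}+(1-p)\alpha^{-q}=(1-p\beta)\alpha^{-q}.$$
As $\beta\le1/2$, we have $\alpha\ge e^{-2\beta}$. Hence $\alpha^q\ge e^{-p\beta}\ge1-p\beta$, and the right side is at most 1. □

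PROOF OF THEOREM 4. Let $\mathcal Z\subseteq\mathcal F$ be a maximal family with pairwise distances greater than $r$.

*Case 1: $|\mathcal Z|\ge2^r$.* For fixed $\lambda$, two independent uniform members of $\mathcal Z$ have the same image with probability at least $1/|\lambda(\mathcal F)|$. Averaging over $\lambda$ and using Lemma 5(a), we obtain
$$\mathbb E\big[1/|\lambda(\mathcal F)|\big]\le2^{-r}+(1-\varepsilon)^{r/2}\le2^{1-\varepsilon r/2}.$$

*Case 2: $|\mathcal Z|<2^r$.* Each $x\in\mathcal F$ is within distance $r$ of some $z\in\mathcal Z$. It matches the template obtained from $z$ by placing wildcards on $D(x,z)$. Since $\kappa(\mathcal F)>14r$, more than $2^{14r}$ templates arise in this way. Hence, for some fixed $z$, there are at least $2^{13r}$ distinct sets $D(x,z)$ of size at most $r$. Choose one $x$ for each of them.

By Lemma 5(b) and averaging, there is a 3-colouring of $U$ under which at least $2^{12r}$ of the chosen $x$ are *good*, meaning that $x_i$ and $z_i$ have different colours for all $i\in D(x,z)$. The colours of the $z_i$ divide the positions into three classes. A set is determined by its intersections with these classes. So, for one class $I$, the sets $D(x,z)\cap I$ with $x$ good take at least $2^{4r}$ values.

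Let $U'=\{z_i:i\in I\}$. All choices so far are independent of $\lambda$. We now condition on the labels outside $U'$. If $x$ is good and $i\in D(x,z)\cap I$, then $x_i\notin U'$ because of its colour, so $\lambda(x_i)$ is fixed.

For each $i\in I$, partition $\Sigma$ into $\Sigma_i^0$ and $\Sigma_i^1$, each containing $\lambda(z_i)$ with probability at least $\varepsilon/2$. If some letter has probability at least $\varepsilon/2$, it can form one part by itself. Otherwise, we collect letters until their total probability first reaches $\varepsilon/2$, at which point it is below $\varepsilon\le1/2$. For good $x$ and $b\in\{0,1\}$, define
$$D^b(x)=\{i\in D(x,z)\cap I:\lambda(x_i)\in\Sigma_i^b\}.$$
These sets are fixed by the conditioning, and $D^0(x)\cup D^1(x)=D(x,z)\cap I$. Thus, for one $b$, the sets $D^b(x)$ take at least $2^{2r}$ values.

Let $B=\{i\in I:\lambda(z_i)\notin\Sigma_i^b\}$. As the $z_i$ are distinct, $B$ contains each position of $I$ independently with probability at least $\varepsilon/2$. If $i\in B$ and $x_i=z_i$, then $\lambda(x_i)\notin\Sigma_i^b$. Therefore
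$$D^b(x)\cap B=\{i\in B:\lambda(x_i)\in\Sigma_i^b\}.$$
It follows that good sequences with different traces $D^b(x)\cap B$ have different images under $\lambda$. By Lemma 6, the conditional expectation of $1/|\lambda(\mathcal F)|$ is at most $(2^{2r})^{-\varepsilon/4}=2^{-\varepsilon r/2}$. □

For the algorithm we use an unordered version of templates. A *$k$-cover* of $\mathcal W\subseteq\mathcal S(G)$ is a family $\mathcal A$ of at most $2^k$ edge sets such that every $C\in\mathcal W$ contains some $A\in\mathcal A$ with $|C\setminus A|\le k$. A set of cycles without a $k$-cover is a *$k$-witness*. Neither notion depends on the labels.

COROLLARY 7. *Let $\mathcal W$ be a nonempty set of cycles.*

(a) *If $\mathcal F$ is the family of vertex sequences, or of edge sequences, of all tours of cycles in $\mathcal W$, then $\mathcal W$ has a $2\kappa(\mathcal F)$-cover.*

(b) *If $\mathcal W$ is a $k$-witness and $\lambda$ is $\varepsilon$-noisy, then $\mathbb E[1/|\pi(\mathcal W)|]\le5n\,2^{-\varepsilon k/56}$.*

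PROOF. (a) From an edge template, take the entries other than wildcards. From a vertex template, take the edges between cyclically consecutive entries that are not wildcards. If the template has $j$ wildcards, this gives all but at most $2j$ edges of any cycle with a matching tour.

(b) Let $\mathcal F$ consist of the vertex or the edge sequences, whichever are noisy. By (a), $\kappa(\mathcal F)>k/2$. Apply Theorem 4 with $r=\lfloor k/28\rfloor$, and use $|\lambda(\mathcal F)|\le2n|\pi(\mathcal W)|$. The resulting bound is $4n\,2^{-\varepsilon r/2}\le5n\,2^{-\varepsilon k/56}$. □

### 4.3 Computing a Cover or a Witness

We next show how to find a cover or a witness without listing the cycles. The first task is to find a cycle far from as many as $2^k$ given cycles. A random map into $O(k)$ bits handles all of them at once. Below, $|y|$ denotes the Hamming weight of a vector $y$.

LEMMA 8. *Let $g$ assign to each edge an independent, uniformly random unit vector of $\mathbb F_2^b$. If $|X|\ge b$, then $\Pr[\,|g(X)|\le b/8\,]\le2^{1-b/4}$.*

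PROOF. For $w\in\mathbb F_2^b$, we have $\mathbb E[(-1)^{w\cdot g(X)}]=(1-2|w|/b)^{|X|}$. By Fourier inversion and the symmetry $j\leftrightarrow b-j$, every $y$ satisfies
$$\Pr[g(X)=y]\le2^{1-b}\sum_{j\le b/2}\binom bj\Big(1-\frac{2j}b\Big)^{b}\le2\Big(\frac{1+e^{-2}}2\Big)^b\le2^{1-0.8b}.$$
The binary entropy of $1/8$ is below $0.55$, so at most $2^{0.55b}$ vectors have weight at most $b/8$. □

**Finding a Far Cycle** Let $k\ge1$ and $b=16k$, and let $\mathcal Z$ be a set of at most $2^k$ cycles. One trial of the subroutine FAR($\mathcal Z$) draws a fresh $g$ as in Lemma 8 and makes a parity query for every $y\in\mathbb F_2^b$. If some answer $C$ satisfies $|C\triangle Z|>2k$ for all $Z\in\mathcal Z$, then FAR returns $C$. After $\Theta(n)$ unsuccessful trials it returns *none*.

Suppose that some cycle $C^*$ has $|C^*\triangle Z|\ge16k$ for all $Z\in\mathcal Z$. By Lemma 8, with probability at least $1-2^k2^{1-4k}\ge3/4$ we have $|g(C^*\triangle Z)|>2k$ for all $Z\in\mathcal Z$. In that event, any cycle $C$ with $g(C)=g(C^*)$ satisfies
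$$|C\triangle Z|\ge|g(C\triangle Z)|=|g(C^*\triangle Z)|>2k,$$
so the trial succeeds unless a parity query errs. Hence, up to an exponentially small error probability, the answer *none* means:

$$\text{every cycle } C \text{ has } |C\triangle Z|<16k \text{ for some } Z\in\mathcal Z. \tag{1}$$

Algorithm 1 first builds such a set $\mathcal Z$. It then determines, edge by edge, which small parts of each $Z\in\mathcal Z$ can be missed by another cycle.

**Algorithm 1** COVER

**Require:** unlabeled graph $(V,E)$ and integer $1\le k\le n$
**Ensure:** a $k$-witness, or a $19k$-cover of all cycles

```
 1: let 𝒵 = 𝒜 = ∅
 2: while FAR(𝒵) returns a cycle C do
 3:     add C to 𝒵
 4:     if |𝒵| > 2^k then return the witness 𝒵
 5: for all Z ∈ 𝒵, with edges e_1, ..., e_ℓ in cyclic order, do
 6:     let 𝒟_0 = {∅}
 7:     for i = 1, ..., ℓ do
 8:         let Q_i = {e_1, ..., e_i} and 𝒟_i = ∅
 9:         for all D' ∈ 𝒟_(i−1) and D ∈ {D', D' ∪ {e_i}} with |D| ≤ 16k do
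10:             if a cycle C_D with Q_i \ C_D = D is found then add D to 𝒟_i
11:         if |𝒟_i| > 2^(18k) then return the witness {C_D : D ∈ 𝒟_i}
12:     add Z \ D to 𝒜 for all D ∈ 𝒟_ℓ
13: return the family 𝒜
```

PROPOSITION 9. *Algorithm 1 runs in time $2^{O(k)}\mathrm{poly}(n)$. A returned witness is always a $k$-witness. A returned family $\mathcal A$ always consists of at most $2^{19k}$ subsets of cycles. The probability of returning a family that is not a $19k$-cover of $\mathcal S(G)$ is at most $4^{-n}$.*

PROOF. *Running time.* We first implement Step 10. If $D=\emptyset$, take $C_D=Z$. Otherwise, $Q_i\setminus D$ forms $d\le16k+1$ vertex-disjoint paths. Delete $D$, and delete every edge outside these paths that meets an inner vertex of one of them. In the remaining graph, a cycle that uses one edge of such a path uses the whole path.

Give one edge of the $j$th path the $j$th unit vector of $\mathbb F_2^d$, and give all other edges the zero vector. A parity query for the all-ones vector now asks exactly for a cycle $C_D$. Steps 4 and 11 limit the number of iterations to $2^{O(k)}n$, which gives the time bound.

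*Witnesses.* Two cycles served by the same member of a $k$-cover differ in at most $2k$ edges. The cycles returned in Step 4 pairwise differ in more than $2k$ edges, and there are more than $2^k$ of them. Thus they have no $k$-cover.

For Step 11, suppose that $A\subseteq C_D$ and $|C_D\setminus A|\le k$. Then
$$D\subseteq Q_i\setminus A\qquad\text{and}\qquad|Q_i\setminus A|\le|D|+k\le17k.$$
So one set $A$ serves at most $2^{17k}$ of the cycles $C_D$, and a $k$-cover serves at most $2^{18k}$. Step 11 returns more than this.

*Covers.* The bound $|\mathcal A|\le2^k2^{18k}$ is immediate. Assume that no call of FAR and no parity query errs. By induction on $i$, the family $\mathcal D_i$ consists of all sets $Q_i\setminus C$ of size at most $16k$, with $C\in\mathcal S(G)$. Given a cycle $C$, choose $Z$ by (1). Then $Z\setminus C\in\mathcal D_\ell$, so $A=Z\cap C$ belongs to $\mathcal A$, and $|C\setminus A|<16k$.

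Since $k\le n$, there are $2^{O(n)}$ calls in total. With $O(n)$ repetitions of each, the probability of any error is at most $4^{-n}$. □

### 4.4 Computing the Pattern Set

Once a cover is known, the patterns can be listed for any labeling.

PROPOSITION 10. *Let $j\ge1$, and let $\mathcal A$ be a family of at most $2^j$ subsets of cycles of $G$. There is a deterministic procedure* LIST *that generates distinct elements of $\mathcal C(G)$ and, for every $N\ge1$, has generated $N$ of them or halted within time $2^{O(j)}\mathrm{poly}(n)\,N$. If $\mathcal A$ is a $j$-cover of $\mathcal S(G)$, it generates all of $\mathcal C(G)$.*

PROOF. We build an acyclic nondeterministic automaton that accepts only words of tours. If $A\in\mathcal A$ is a whole cycle, then no other cycle contains it, and we include one of its words.

Otherwise, the components of $A$ are paths. Call a vertex of $G$ a *joint* if it is not an inner vertex of one of these paths. A *link* is one of these paths, or an edge outside $A$ between two joints. Links have distinct ends, and different links share no inner vertex. A cycle $C\supseteq A$ is a union of links, and each of its joints meets an edge of $C\setminus A$. So $C$ has at most $2j$ joints if $|C\setminus A|\le j$.

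For each colouring in a perfect hash family with $2j$ colours, form the following automaton. It starts at any joint $u$. Its state records $u$, the last link traversed with its direction, and the set of colours of the joints visited. A move follows a link other than the last one from the current joint. It reads the label of that joint, then the labels of the edges and inner vertices of the link in order. The move must end at a joint of an unused colour, or at $u$. In the latter case the automaton accepts and stops.

The joints of an accepting run are distinct, and a run with only two links uses two different ones. Hence every accepting run traces a tour. Conversely, if $C\supseteq A$ and $|C\setminus A|\le j$, then a word of $C$ is accepted for any colouring that is injective on its joints.

Take the union over all $A$ and all colourings, and split moves into single letters. The automaton has size $2^{O(j)}\mathrm{poly}(n)$. Remove the states from which acceptance is impossible. Now search the tree of word prefixes depth first, keeping the set of states reached by the current prefix. Every prefix with a nonempty set extends to an accepted word of length at most $2n$. So the accepted words are generated without repetition and with delay $2^{O(j)}\mathrm{poly}(n)$.

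Convert each word to its pattern, and discard repetitions using a dictionary. Each pattern arises at most $2n$ times, which gives the time bound. □

**Algorithm 2** CYCLIC PATTERNS

**Require:** labeled graph $G=(V,E,\Sigma,\lambda)$
**Ensure:** $\mathcal C(G)$, with probability at least $1-2^{-n}$

```
1: for k = 1, ..., n do
2:     run COVER(V, E, k)
3:     if it returns a witness 𝒲 then
4:         print the elements of π(𝒲) not printed before
5:     else
6:         run LIST on the returned family, with j = 19k,
           printing the patterns not printed before
7:         halt
```

PROOF OF THEOREM 3. The family $\{\emptyset\}$ is an $n$-cover of every set of cycles, so there is no $n$-witness. Hence Algorithm 2 reaches Step 6 in some round $k^*\le n$. By Propositions 9 and 10, it prints only elements of $\mathcal C(G)$, and it prints all of them with probability at least $1-n4^{-n}\ge1-2^{-n}$. This proves (i).

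For (ii), fix the coins. COVER never reads a label, so $k^*$ and the witnesses $\mathcal W_1,\dots,\mathcal W_{k^*-1}$ do not depend on $\lambda$. By Corollary 7(b), Markov's inequality, and a union bound, with probability at least $1-\delta$ we have
$$|\pi(\mathcal W_k)|\ge\frac{\delta\,2^{\varepsilon k/56}}{5n^2}\qquad\text{for all }1\le k<k^*. \tag{2}$$

Assume (2), and let $N\ge1$. Let $k$ be the round in which the $N$th pattern is printed, or let $k=k^*$ if fewer than $N$ are printed. By Propositions 9 and 10, the time until that output, or until halting, is $2^{O(k)}\mathrm{poly}(n)\,N$. This suffices if $k=1$.

If $k\ge2$, all of $\pi(\mathcal W_{k-1})$ was printed before round $k$, so $|\pi(\mathcal W_{k-1})|<N$. By (2),
$$2^{k-1}\le(5n^2N/\delta)^{56/\varepsilon},$$
and the time is $(nN/\delta)^{O(1/\varepsilon)}$. □

## 5. GRAPHS WITH ARBITRARY LABELS

We now consider what remains true when the noise is removed or made very small.

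### 5.1 Graphs with Few Patterns

For a graph $(V,E)$ with at least one cycle, let $P$ be the largest number of cyclic patterns over all labelings with two vertex labels and one edge label. Clearly $P\le|\mathcal S(G)|$, and Example 2 shows that $P$ can be superpolynomially smaller.

COROLLARY 11.

(a) *For every labeling and every $N\ge1$, Algorithm 2 has printed $N$ patterns or halted within time $(nP)^{O(1)}N$.*

(b) *Every labeling with $\sigma\ge2$ letters has at most $(nP)^{O(\log\sigma)}$ cyclic patterns.*

(c) *An $\varepsilon$-noisy labeling satisfies $P\le(n|\mathcal C(G)|/\delta)^{O(1/\varepsilon)}$ with probability at least $1-\delta$.*

PROOF. Let $\mathcal F_V$ and $\mathcal F_E$ be the families of vertex and edge sequences of all tours, and let $\kappa=\kappa(\mathcal F_V)\ge1$. Apply Theorem 4 to a uniformly random binary vertex labeling, with $r=\lceil\kappa/14\rceil-1$. As $|\lambda(\mathcal F_V)|\le2nP$, we get $2^{r/4}\le4nP$. Hence $2^\kappa=(nP)^{O(1)}$.

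(a) By Corollary 7(a), there is no $2\kappa$-witness. The algorithm therefore halts by round $2\kappa$, and Propositions 9 and 10 give the bound.

(b) A vertex template with at most $\kappa$ wildcards fixes the word of a tour outside at most $3\kappa$ given positions. Thus $|\mathcal C(G)|\le2^\kappa\sigma^{3\kappa}$.

(c) Two consecutive edges of a tour determine the vertex between them. So an edge template with $j$ wildcards yields a vertex template with at most $2j$ wildcards, and $\kappa(\mathcal F_E)\ge\kappa/2$. For either kind of noise, Theorem 4 and Markov's inequality now give $2^\kappa\le(n|\mathcal C(G)|/\delta)^{O(1/\varepsilon)}$ with probability at least $1-\delta$. Finally, $P\le4^\kappa$. □

By (a) and (b), if $P$ is polynomially bounded on a class of graphs, then the cyclic pattern kernel is computable in randomized polynomial time for all labelings of these graphs over any fixed alphabet. The assumption of few cycles in [11] can thus be replaced by the strictly weaker assumption of few binary patterns.

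### 5.2 Dependence on the Noise Rate

Suppose that Theorem 3 held with an exponent $a(\varepsilon)$ in place of $c/\varepsilon$. Take $\varepsilon=1/(10n)$ and $\delta=1/2$. Label each vertex by 1 with probability $\varepsilon$, and everything else by 0. The all-zero labeling has probability at least $0.9>\delta$, so the time bound must hold for it.

As observed in [11], this labeling has fewer than $n$ patterns, and $0^{2n}$ is one of them exactly when the graph is Hamiltonian. Hamiltonicity would therefore be decidable in randomized time $n^{O(a(1/(10n)))}$. A bounded exponent would imply NP = RP. An exponent $(1/\varepsilon)^{o(1)}$ would give a randomized $2^{n^{o(1)}}$ time algorithm for Hamiltonicity.

## 6. CONCLUSION AND FUTURE WORK

We have shown that the hardness of listing cyclic patterns depends on exact control of the labels. After any constant rate of noise, the patterns of every graph can be listed in incremental polynomial time with high probability. The reason is that one parameter of the unlabeled graph, defined by templates for its cycles, bounds the cost of listing from above and the number of noisy patterns from below.

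The result is theoretical. We have not optimized the constant $c$, which is large, and we have run no experiments. It remains open how slowly the exponent can grow with $1/\varepsilon$, and whether the algorithm can be made deterministic or run in polynomial space. Theorem 4 also applies to the cycles of directed graphs, but our parity queries require undirected ones. We do not know whether noise makes directed cyclic patterns easy to list.
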